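# The Strength of Adaptive Linear Approximations for Copositive Programs, With and Without Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many subdivisions the adaptive approximations of Bundfuss and Dür need to bound the stability number of a graph, and we show how to make these approximations much stronger. On the Motzkin–Straus formulation, no sequence of bisections or radial subdivisions gives a finite upper bound before it has a vertex for every stable set. Suitable bisections give the exact value with just these vertices. We then bisect a simplex of higher dimension which has the original one as a section, and give every vertex its own multiplier for the equations of that section. This again yields polyhedral inner approximations of the copositive cone, described by linear programs of polynomial size in the dimension and the number of bisections. As certificates for upper bounds on the stability number, they are polynomially equivalent to extended resolution. A corresponding result, with an additive error, holds for integer matrices with polynomially bounded entries. In particular, the new cones polynomially simulate rational sum-of-squares certificates for such bounds, and they have polynomial size on graphs for which Parrilo's hierarchy needs a linear number of levels. These results concern the existence and conversion of certificates. We do not give a rule that finds a short one whenever it exists.

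**Key words.** copositive programming, simplicial partition, stability number, linear programming, extended resolution

**AMS subject classifications.** 90C05, 90C20, 90C60, 05C69, 03F20

## 1. Introduction

A symmetric $n\times n$ matrix $A$ is copositive if $x^TAx\ge0$ for all $x\in\mathbb R^n_+$. Many hard problems become linear over the cone $\mathcal C$ of these matrices. The basic example is the stability number of a graph $G$ with adjacency matrix $A_G$. With $Q_G=I+A_G$ and the all-ones matrix $E$, one has [16, 14]

$$\frac1{\alpha(G)}=\max\{\mu: Q_G-\mu E\in\mathcal C\}.\tag{1.1}$$

Bundfuss and Dür [6] associate with a simplicial partition $\mathcal P$ of the standard simplex the polyhedral cone

$$\mathcal I_{\mathcal P}=\{A: u^TAv\ge0\text{ whenever }u,v\text{ are vertices of a common simplex of }\mathcal P\}\subseteq\mathcal C .$$

Their algorithm optimizes over $\mathcal I_{\mathcal P}$, bisects an edge whose constraint is active, and repeats. It splits all simplices containing that edge at once and stores only the edge graph. The linear program therefore grows polynomially with the number of bisections, even if the number of simplices grows exponentially.

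The method was fast on their random instances, but on most clique benchmarks it found no finite upper bound. The authors asked whether the method or the formulations could be adapted to combinatorial problems. We answer this question as far as the size of certificates is concerned.

First, a better subdivision rule cannot help on (1.1). Let $\operatorname{st}(G)$ be the number of stable sets with at least two elements. Fewer than $\operatorname{st}(G)$ bisections or radial subdivisions give only $\mu=0$, while $\operatorname{st}(G)$ suitable bisections give $\mu=1/\alpha(G)$ (Theorem 2.4).

Second, a small change to the linear program removes this obstacle. We append variables that are all constrained to equal $x_1+\dots+x_n$, bisect the larger standard simplex, and let the multipliers of the new equations depend on the vertex. Our main result (Theorem 5.5) says that the resulting certificates for $\alpha(G)\le k$ and proofs of this inequality in *extended resolution* can be converted into each other in polynomial time. Extended resolution is equivalent to extended Frege [9] and may reason about arbitrary Boolean circuits. To our knowledge, no superpolynomial lower bound is known for it.

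### 1.1. Notation

We write $e$ for the all-ones vector, $e_i$ for the unit vectors, and $\chi_S$ for the characteristic vector of a set $S$. The support of a vector is the set of its nonzero coordinates. We put $\|A\|_1=\sum_{i,l}|A_{il}|$. The vertex set of a partition is $V_{\mathcal P}$, and $u\sim v$ means that $u$ and $v$, possibly equal, are vertices of a common simplex. Throughout, $t=x_1+\dots+x_n$.

### 1.2. Relations to previous work

The standard uniform inner approximations of $\mathcal C$ are Parrilo's cones $\mathcal K^r$ [17], which consist of the matrices $A$ for which $(\sum_i x_i^2)^r\sum_{i,l}A_{il}x_i^2x_l^2$ is a sum of squares, and their subcones from [14, 18]. Baek and Vargas [4] recently proved that level $\alpha(G)-1$ is exact for (1.1). For large $\alpha(G)$ this is a semidefinite program of exponential order.

Sponsel, Bundfuss, and Dür [23] and Ahmadi, Dash, Hua, and Stellato [2] strengthen partition methods by a semidefinite test on each simplex, so their cost grows with the number of simplices. Dickinson [11] studies when subdivision rules are exhaustive. Sheshadri [22] proves exponential lower bounds for Lovász–Schrijver proofs with squares, even when inequalities may be reused.

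Several ideas below come from elsewhere. Multiplying equations by nonnegative factors is the reformulation–linearization technique [21]. Linear programming variables for general Boolean functions appear in [5], and algebraic systems with an extension rule are studied in [3]. Lemma 5.1 is a variant of the simulation of resolution by Sherali–Adams proofs [10], and section 4 uses the shifting technique of [13]. The converse simulations rest on a theorem of Cook [8]. The new point is that neither binary variables nor an extension rule have to be assumed: bisections of a simplex supply both.

### 1.3. Outline of the paper

Section 2 analyzes the cones $\mathcal I_{\mathcal P}$. Section 3 introduces the lifted cones and shows that they can imitate circuits of minimum gates. Section 4 passes from such circuits to discrete variables, and section 5 proves the equivalence with extended resolution. Section 6 compares the results with other bounds and with the experiments in [6].

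## 2. Approximations without lifting

### 2.1. Subdivisions

Let $w$ be a point of a simplex other than a vertex, and let $T$ be the set of vertices at which $w$ has a positive barycentric coordinate. *Radial subdivision* replaces the simplex by the simplices obtained by exchanging one vertex in $T$ for $w$. A *step* chooses $w$ and does this for one or more simplices containing $w$. A *radial partition* arises from the standard simplex by finitely many steps.

A *bisection* is a step in which $w$ lies inside an edge $\{u,v\}$ and all simplices with this edge are subdivided. A *bisection partition* uses only such steps. It is a triangulation, and its edges obey the following rule [6, section 5.2]: the edge $\{u,v\}$ disappears, and $w$ is joined to $u$, $v$, and their common neighbors.

All our conditions are invariant under positive scaling of vertices. We therefore identify simplices with the cones they generate and write a bisection as $w=u+\gamma v$ with $\gamma>0$.

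In a bisection partition, every $\xi\ge0$ has a unique representation $\xi=\sum_u\lambda_u(\xi)u$ with nonnegative coefficients supported on one simplex. The *hat functions* $\lambda_u$ are linear on each cone. Initially they are the coordinates, and a bisection changes only three of them:

$$\lambda'_w=\min(\lambda_u,\lambda_v/\gamma),\qquad \lambda'_u=\lambda_u-\lambda'_w,\qquad \lambda'_v=\lambda_v-\gamma\lambda'_w .\tag{2.1}$$

In particular, $\lambda'_u\lambda'_v=0$. If a construction asks us to bisect a pair that is not an edge, we do nothing and treat $w$ as a placeholder with hat function zero. Formula (2.1) remains true in that case.

### 2.2. Vertices that cannot be avoided

**Lemma 2.1.** *Let $\mathcal P$ be a radial partition and $\emptyset\ne S\subseteq\{1,\dots,n\}$. Some simplex of $\mathcal P$ has a set $F$ of vertices whose supports partition $S$.*

*Proof.* Initially take $F=\{e_i:i\in S\}$. Suppose the simplex containing $F$ is subdivided at $w$, with $T$ as above. If some $v\in T$ is not in $F$, then the simplex in which $w$ replaces $v$ still contains $F$. Otherwise $T\subseteq F$. The support of $w$ is the union of the supports in $T$, and every new simplex contains $(F\setminus T)\cup\{w\}$. □

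**Lemma 2.2.** *Let $\mathcal P$ be a radial partition and $A\in\mathcal I_{\mathcal P}$. If $S\ne\emptyset$ and $A_{il}<0$ for all distinct $i,l\in S$, then $S$ is the support of a vertex of $\mathcal P$.*

*Proof.* Two distinct members $u,v$ of the set $F$ in Lemma 2.1 would satisfy $u\sim v$ and $u^TAv<0$. Hence $|F|=1$. □

*Example 2.3.* The lemma applies to both problem classes named in the open questions of [6].

(a) Consider a quadratic objective with matrix $Q$ on $[0,1]^m$, written with slack variables in Burer's formulation [7]. No constraint involves a product $x_ix_l$ with $i\ne l$, so every dual slack matrix contains the off-diagonal entries of $Q$. If these are negative, as for the convex objective $Q=(m+1)I-E$, the inner linear program is infeasible until $2^m-m-1$ steps have been made.

(b) Consider a quadratic assignment problem with symmetric nonnegative $m\times m$ matrices $F,H$ having zero diagonals. The dual of the formulation in [19] maximizes $\operatorname{tr}R_1+\operatorname{tr}R_2+m^2\nu$ subject to

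$$F\otimes H-I\otimes R_1-R_2\otimes I-\nu E\in\mathcal C .$$

Nonnegativity of the diagonal bounds the objective by $(m^2-m)\nu$, so a positive bound requires $\nu>0$. Every nonempty partial assignment of cost zero must then be the support of a vertex. If $a\ge2$ facilities have no flow among them, this takes at least $m!/(m-a)!$ steps.

### 2.3. The stability number

Let $\mu_{\mathcal P}(G)=\max\{\mu:Q_G-\mu E\in\mathcal I_{\mathcal P}\}$, which is nonnegative. An edge is *active* if its inequality is tight at this optimum.

**Theorem 2.4.** *For every graph $G$ the following hold.*

(a) *A radial partition made in fewer than $\operatorname{st}(G)$ steps has $\mu_{\mathcal P}(G)=0$.*

(b) *Some sequence of $\operatorname{st}(G)$ bisections gives $\mu_{\mathcal P}(G)=1/\alpha(G)$.*

(c) *Every rule that starts from the standard simplex and always bisects an active edge first reaches $\mu_{\mathcal P}(G)>0$ after exactly $\operatorname{st}(G)$ bisections.*

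*Proof.* (a) For $\mu>0$, Lemma 2.2 applies to $Q_G-\mu E$ and every nonempty stable set. Each step adds at most one vertex.

(b) Write stable sets as increasing sequences and order them lexicographically, with prefixes first. For each stable set $S$ with $|S|\ge2$ in this order, let $j=\max S$ and bisect $\{\chi_{S\setminus j},e_j\}$ at $\chi_S$. Call this step $S$, and write $\lambda_S$ for the hat function of $\chi_S$.

Say that $S$ dominates $T$ if every element of $T$ lies in $S$ or has a neighbor in $S$. We claim that if $\chi_S\sim\chi_T$ at the end, then one of the two sets dominates the other. This is clear if one is a prefix of the other. Otherwise, assume that $S$ has the smaller entry at the first position where they differ. Evaluate all hat functions at $\chi_S+\chi_T$, so that finally $\lambda_S,\lambda_T>0$.

Suppose $j\in T$ is not dominated by $S$. Put $P=\{i\in S:i<j\}$ and $T'=\{i\in T:i\le j\}$. Then $P$ includes the first entry at which $S$ differs from $T$. Hence the stable set $P\cup\{j\}$ precedes $T'$ and all sets with prefix $T'$.

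Hat functions never increase after their creation. Either $P=S$, or the step creating the next prefix of $S$ comes after step $P\cup\{j\}$. In both cases $\lambda_P>0$ after step $P\cup\{j\}$, so $\lambda_{\{j\}}=0$ from then on. By (2.1), all sets with prefix $T'$ end with coefficient zero. This contradicts $\lambda_T>0$ and proves the claim.

If $S$ dominates $T$, then $\chi_S^TQ_G\chi_T\ge|T|\ge|S||T|/\alpha(G)$. Thus $\mu_{\mathcal P}(G)=1/\alpha(G)$. By (a), none of the steps was void.

(c) While $\mu_{\mathcal P}(G)=0$, an active edge exists, because $v^TQ_Gv>0$ for all vertices. It satisfies $u^TQ_Gv=0$, so its ends have disjoint supports with no edge of $G$ between them. By induction, all supports created in this phase are stable.

For each $S$, the set $F$ of Lemma 2.1 is unique in this phase. Indeed, suppose $\{u,v\}$ has just been bisected at $w$. A set $F$ without $w$ was available before and does not contain both $u$ and $v$. A set $F$ with $w$ contains neither, and replacing $w$ by $u,v$ gives a set that was available before. This correspondence is injective, so uniqueness is preserved.

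Consequently no two vertices have the same support, and the phase lasts at most $\operatorname{st}(G)$ bisections. Part (a) gives equality. □

The restriction to radial partitions is needed. For the edgeless graph on three nodes, $\operatorname{st}(G)=4$, but cutting the triangle into four at its three edge midpoints gives $\mu_{\mathcal P}(G)=1/4$. Compare also the subexponential triangulations in [1].

## 3. Lifted polyhedral approximations

### 3.1. Inner approximation of $\mathcal C$

For $\xi=(x,r)\in\mathbb R^n\times\mathbb R^d$, put $\bar\xi=x$ and $B\xi=r-(e^Tx)e$. A *lifted partition* is a bisection partition of the standard simplex in $\mathbb R^{n+d}$ with rational parameters $\gamma$. Its *size* is $d$ plus the binary length of its list of bisections. We define $\mathcal J_{\mathcal P}$ as the set of symmetric $n\times n$ matrices $A$ for which there are vectors $y_u\in\mathbb R^d$, $u\in V_{\mathcal P}$, with

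$$\bar u^TA\bar v\ \ge\ y_u^TBv+y_v^TBu\qquad\text{for all }u\sim v.\tag{3.1}$$

After $N$ bisections, this system has $d(n+d+N)$ auxiliary unknowns and at most $(n+d+N)^2$ inequalities. It is computed from the edge graph alone.

Call a symmetric matrix $Y$ indexed by $V_{\mathcal P}$ *admissible* if $Y\ge0$, $Y_{uv}=0$ unless $u\sim v$, and $\sum_vY_{uv}Bv=0$ for every $u$.

**Lemma 3.1.** *Let $\mathcal P$ be a lifted partition.*

(a) *$\mathcal J_{\mathcal P}$ is a polyhedral cone with $E\in\mathcal J_{\mathcal P}\subseteq\mathcal C$. For $d=0$ it equals $\mathcal I_{\mathcal P}$.*

(b) *A further bisection does not shrink $\mathcal J_{\mathcal P}$.*

(c) *$A\in\mathcal J_{\mathcal P}$ if and only if $\sum_{u,v}Y_{uv}\,\bar u^TA\bar v\ge0$ for all admissible $Y$.*

*Proof.* In (a), only the inclusion in $\mathcal C$ needs an argument. For $x\ge0$ let $\xi=(x,te)$, so that $B\xi=0$. Multiply (3.1) by $\lambda_u(\xi)\lambda_v(\xi)$ and sum. This gives

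$$x^TAx\ge2\Big(\sum_u\lambda_u(\xi)y_u\Big)^TB\xi=0 .$$

For (b), set $y_w=y_u+\gamma y_v$. Every new inequality is then a nonnegative combination of old ones. Part (c) is Farkas' lemma for (3.1). □

### 3.2. Circuits of minimum gates

By (2.1), a bisection computes a minimum, but it consumes its arguments. We show that the auxiliary coordinates allow arguments to be added and reused.

**Definition 3.2.** A *circuit* has input symbols $x_1,\dots,x_n$ and gates $j=1,\dots,m$. Gate $j$ has two arguments $a_j,b_j$, which are nonnegative rational combinations of earlier symbols, and three new symbols $w_j,p_j,q_j$. Its *relations* are the expressions

$$p_j+w_j-a_j,\qquad q_j+w_j-b_j .$$

A *form* is a linear combination of symbols modulo the relations. We write $f\le g$ if $g-f$ equals a nonnegative combination of symbols, and we write $w_j=a_j\wedge b_j$.

A *pairing* is a symmetric bilinear map $[\cdot,\cdot]$ on forms such that

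$$[f,g]\ge0\ \text{ for } f,g\ge0,\qquad [p_j,q_j]=0\ \text{ for all } j,\qquad [t,t]=1 .$$

The circuit *certifies* $A$ if $\sum_{i,l}A_{il}[x_i,x_l]\ge0$ for every pairing.

We write $f\perp g$ for $[f,g]=0$. Thus

$$0\le a\wedge b\le a,b,\qquad (a-a\wedge b)\perp(b-a\wedge b).\tag{3.2}$$

Pairings are monotone on nonnegative forms. In particular, orthogonality of nonnegative forms passes to smaller nonnegative forms.

**Theorem 3.3.** *Suppose a circuit with $m$ gates certifies the rational matrix $A$, and let $\varepsilon>0$ be rational. In time polynomial in the binary length of these data, one can compute a lifted partition with $d=4m$ and at most $2m(n+3m)$ bisections such that $A+\varepsilon E\in\mathcal J_{\mathcal P}$.*

*Proof.* Drop the normalization $[t,t]=1$. The certified inequality remains valid, since $[t,t]=0$ forces all $[x_i,x_l]$ to vanish. Farkas' lemma therefore gives an identity of quadratic polynomials in the symbols,

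$$x^TAx=\sum_{s,s'}\nu_{ss'}\,ss'+\sum_j\kappa_j\,p_jq_j+\sum_{\ell,s}\pi_{\ell s}\,\ell s,\qquad \nu\ge0.\tag{3.3}$$

Here $s,s'$ run over the symbols and $\ell$ over the relations. Linear programming finds rational coefficients in polynomial time.

Let the integer $\rho\ge1$ bound the coefficient sum of every argument. Put $R_0=1$, $R_j=\rho R_{j-1}+1$, $R=R_m$, and

$$\eta=\min\Big\{1,\ \varepsilon\Big/\Big(1+R\sum_{\ell,s}|\pi_{\ell s}|\Big)\Big\}.$$

To analyze the bisections described below, fix an admissible $Y$ for the final partition. The bisections do not depend on $Y$. For functions that are linear on every cone of that partition, set

$$[f,g]_Y=\sum_{u,v}Y_{uv}f(u)g(v).$$

This covers the hat functions of all intermediate partitions. Write $f\equiv g$ if $[f-g,h]_Y=0$ for all $h$. We use three facts.

1. Every auxiliary coordinate satisfies $r_i\equiv t$, by admissibility.
2. If $f,g\ge0$ and $fg=0$, then $[f,g]_Y=0$. Indeed, $f(u)g(v)\le f(u+v)g(u+v)=0$ for $u\sim v$.
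3. If $f\ge0$ and $[f,t]_Y=0$, then $f\equiv0$. Indeed, $[f,e^T\xi]_Y=(d+1)[f,t]_Y=0$, and $e^T\xi$ is positive at all vertices.

Say that a vertex *holds* $f$ if its current hat function is $\equiv cf$ for a known rational $c>0$.

*Subtraction.* Suppose distinct vertices $v,u$ hold $f,g$, with constants $c,c'$, and $f-g\equiv\delta t+h$ for some $\delta>0$ and $h\ge0$. Bisect at $w=u+\gamma v$ with $\gamma=c/c'$. By (2.1),

$$\lambda'_v=\gamma\lambda'_u+(\lambda_v-\gamma\lambda_u)\equiv\gamma\lambda'_u+c(f-g).$$

Hence $0=[\lambda'_u,\lambda'_v]_Y\ge c\delta[\lambda'_u,t]_Y$, and so $\lambda'_u\equiv0$. Afterwards $v$ holds $f-g$ and $w$ holds $g$, with the same constants as before. All other hat functions are unchanged.

*Gates.* We construct nonnegative functions $\hat s$, held by distinct vertices, such that $\hat x_i=x_i$ and

$$\hat p_j+\hat w_j\equiv\hat a_j+\eta t,\qquad \hat q_j+\hat w_j\equiv\hat b_j+\eta t,\qquad \hat p_j\hat q_j=0.\tag{3.4}$$

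By induction, (3.4) shows that the arguments and symbols of gate $j$ are at most $R_jt$, in the sense that the difference is $\equiv$ a nonnegative function.

For gate $j$, take an unused auxiliary unit vector. It holds $(R+1)t$. Subtract the terms of $\hat a_j$ one at a time, which is allowed with $\delta=1$. The vertex then holds $(R+1)t-\hat a_j$. A second unused unit vector holds $(R+1+\eta)t$. Subtracting the previous result from it is allowed with $\delta=\eta$, and leaves it holding $\hat a_j+\eta t$. Two more unit vectors give a vertex holding $\hat b_j+\eta t$.

Both constants equal $1/(R+1+\eta)$. Bisect the edge between these two vertices with $\gamma=1$, and multiply the three new hat functions by $R+1+\eta$. They satisfy (3.4). The gate has used at most $2(n+3m)$ bisections, all with parameters of polynomial binary length.

Finally, replace each product $ss'$ in (3.3) by $[\hat s,\hat s']_Y$. Every relation becomes $\equiv\eta t$, so

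$$\sum_{i,l}A_{il}[x_i,x_l]_Y\ \ge\ \eta\sum_{\ell,s}\pi_{\ell s}[t,\hat s]_Y\ \ge\ -\varepsilon[t,t]_Y .$$

Lemma 3.1(c) completes the proof. □

*Example 3.4.* A rational positive semidefinite form is a nonnegative combination of $n$ squares of rational linear forms. Write each of these as $a-b$ with $a,b\ge0$ and add the gate $a\wedge b$. Then $[a-b,a-b]=[p,p]+[q,q]\ge0$. Thus $8n^2$ bisections suffice for any accuracy. For the edgeless graph they give a value arbitrarily close to $1/n$ in (1.1), whereas without lifting any positive value takes $2^n-n-1$ steps.

## 4. From circuits to discrete variables

Minimum gates are continuous, so they cannot round a point to a grid. The next theorem shows that rounding is nevertheless possible at the level of pairings.

**Definition 4.1.** A *program* is a sequence of variables with finite ranges. The first $n$ are inputs $z_1,\dots,z_n$ with range $\{0,\dots,D\}$, where $D\ge1$. Each later variable is a function of at most three earlier ones, given by a complete list of values.

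A *local distribution* assigns a joint probability distribution to every set of at most eight variables, in such a way that marginals agree and every defining equation holds with probability one. We use $\Pr$ and $\mathbb E$ only for events and functions involving at most eight variables.

**Theorem 4.2.** *Given a program, one can compute, in time polynomial in its length and in $D$, a circuit with the following property. For every pairing there is a local distribution with*

$$\big|\,[x_i,x_l]-\mathbb E(z_iz_l)/D^2\,\big|\le 3/D\qquad\text{for all }i,l.$$

*Proof.* Put $M=4nD$, $K=MD$, and $\theta=1-1/(4D)$. We describe the circuit while analyzing a fixed pairing.

*Step 1: a fine grid.* For each $i$ we construct forms $h_{i0},\dots,h_{iK}\ge0$ with

$$\sum_jh_{ij}=t,\qquad\sum_jj\,h_{ij}=Kx_i,\qquad h_{ij}\perp h_{ij'}\ \text{ if }|j-j'|\ge2.\tag{4.1}$$

Start with $a_0=t-x_i$ and $b_0=x_i$. For $j=0,\dots,K-2$, let $\tau=1/(K-j)$ and put

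$$a_{j+1}=\frac{a_j}{1-\tau}\wedge\frac{b_j}{\tau},\qquad h_{ij}=a_j-(1-\tau)a_{j+1},\qquad b_{j+1}=b_j-\tau a_{j+1}.$$

Finish with $h_{i,K-1}=a_{K-1}$ and $h_{iK}=b_{K-1}$. The two sums in (4.1) follow from

$$h_{ij}+a_{j+1}+b_{j+1}=a_j+b_j,\qquad jh_{ij}+(j+1)a_{j+1}+Kb_{j+1}=ja_j+Kb_j .$$

Moreover, $h_{ij}\perp b_{j+1}$ by (3.2), and $h_{ij'}\le Kb_{j+1}$ for $j'\ge j+2$. This proves (4.1).

*Step 2: separated blocks.* For $k=0,\dots,M-1$, let $\beta_k$ be the sum of all $h_{ij}$ with $j\equiv k\pmod M$. The circuit contains the remaining construction for every $k$. Since $\sum_k\beta_k=nt$, we can choose for the analysis a $k$ with $[\beta_k,t]\le n/M$.

Put $\omega=t-t\wedge\beta_k$. Then $0\le\omega\le t$ and $t-\omega\le\beta_k$, so

$$1\ge[\omega,\omega]\ge1-2[t-\omega,t]\ge1-\frac1{2D}.\tag{4.2}$$

A *code* for a variable is a family of pairwise orthogonal forms $g_a\ge0$, indexed by its range, such that

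$$\Big[f,\sum_ag_a\Big]\ge[f,\omega]\qquad\text{whenever }0\le f\le\omega.\tag{4.3}$$

For $j\not\equiv k\pmod M$, define the block number $\operatorname{bl}(j)=\lceil(j-k)/M\rceil\in\{0,\dots,D\}$. Let $g_{ia}$ be the sum of the $h_{ij}$ with $\operatorname{bl}(j)=a$. Different blocks are separated by an omitted index, so these forms are pairwise orthogonal. Also,

$$\sum_ag_{ia}\ge t-\beta_k=\omega-(\beta_k-t\wedge\beta_k),$$

and the last bracket is orthogonal to $\omega$. Hence $(g_{ia})_a$ is a code for $z_i$.

*Step 3: joint values.* A *table* for a tuple of coded variables is a family of forms $w_\sigma\ge0$, indexed by the tuples $\sigma$ of values, with two properties:

- each $w_\sigma$ is at most the code form of each value in $\sigma$;
- $\theta\omega-\sum_\sigma w_\sigma$ is nonnegative and orthogonal to $\omega$.

Distinct cells of a table are orthogonal, and

$$\Big[f,\sum_\sigma w_\sigma\Big]=\theta[f,\omega]\qquad\text{whenever }0\le f\le\omega.\tag{4.4}$$

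The empty tuple has the table $\theta\omega$. To append a variable with code $(g_a)$, treat each cell as follows. Start with $f=w_\sigma$. For each $a$ in turn, put $w_{\sigma a}=f\wedge g_a$ and replace $f$ by $f-w_{\sigma a}$. By (3.2), the final remainder $f$ is orthogonal to every $g_a-w_{\sigma a}$. Thus (4.3) gives

$$[f,\omega]\le\Big[f,\sum_ag_a\Big]=\Big[f,\sum_aw_{\sigma a}\Big]\le\theta[f,\omega].$$

Since $\theta<1$, we get $f\perp\omega$. The new cells therefore form a table.

If a variable is a function $\varphi$ of earlier ones, build a table for its arguments and give it the code

$$g_a=\theta^{-1}\sum_{\varphi(\sigma)=a}w_\sigma .$$

Condition (4.3) follows from (4.4). Once all variables have codes, build a table for every set of at most eight variables. This completes the circuit, which has polynomial size.

*Step 4: the local distribution.* For each table put

$$\Pr(\sigma)=\frac{[w_\sigma,\omega]}{\theta[\omega,\omega]}.$$

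By (4.4), this is a probability distribution. For two tables $w,w'$, the numbers $[w_\sigma,w'_{\sigma'}]/(\theta^2[\omega,\omega])$ form a joint distribution with these two marginals. They vanish if $\sigma$ and $\sigma'$ disagree on a shared variable. Hence any two tables agree on their shared variables.

The table used to code a function $\varphi$ satisfies $w_\sigma\le g_{\varphi(\sigma)}$. It is therefore also a table for the arguments together with the value, with zero cells wherever the defining equation fails. So that equation holds with probability one.

*Step 5: second moments.* Put $\kappa=\theta^2[\omega,\omega]$. By (4.2), $1-1/D\le\kappa\le1$. The table for $z_i,z_l$ gives

$$[g_{ia},g_{lb}]\ge[w_{ab},w_{ab}]=\theta[w_{ab},\omega]=\kappa\Pr(z_i=a,z_l=b).\tag{4.5}$$

For $i=l$, read $w_{aa}=w_a$ and $w_{ab}=0$ for $a\ne b$.

By (4.1), the numbers $[h_{ij},h_{lj'}]$ form a probability distribution on pairs $(j,j')$, under which $jj'/K^2$ has mean $[x_i,x_l]$. By (4.5), it contains a part of mass $\kappa$ on which $(\operatorname{bl}(j),\operatorname{bl}(j'))$ is distributed like $(z_i,z_l)$. We have $|j/K-\operatorname{bl}(j)/D|\le1/D$, and both quotients lie in $[0,1]$. The two means therefore differ by at most $2/D+(1-\kappa)\le3/D$. □

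**Corollary 4.3.** *Let $A$ be rational, and suppose that $\sum_{i,l}A_{il}\mathbb E(z_iz_l)\ge0$ for all local distributions of a program. For every rational $\varepsilon>3\|A\|_1/D$, one can compute a lifted partition with $A+\varepsilon E\in\mathcal J_{\mathcal P}$ in time polynomial in $D$ and the length of the data.*

*Proof.* The circuit of Theorem 4.2 certifies $A+(3\|A\|_1/D)E$. Apply Theorem 3.3. □

## 5. Equivalence with extended resolution

### 5.1. Refutations and local distributions

An *extended resolution* (ER) refutation [24, 9] derives the empty clause from a set of clauses by two rules. From $\Gamma_1\vee v$ and $\Gamma_2\vee\neg v$ one may infer $\Gamma_1\vee\Gamma_2$. For a new variable $v$ and earlier literals $\ell_1,\ell_2$, one may add the three clauses expressing that $v$ is their conjunction.

Let $\varphi_1,\dots,\varphi_m$ be integer-valued functions of at most two program variables each. A *counter* for their sum consists of new variables $C_0=0$ and $C_j=C_{j-1}+\varphi_j$. All counters below have polynomially bounded ranges. Each defining equation involves at most four variables, so telescoping gives

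$$\mathbb E(\psi C_m)=\sum_j\mathbb E(\psi\varphi_j)\tag{5.1}$$

for every function $\psi$ of at most four variables.

For a clause $\Gamma$, let $N_\Gamma$ be the last variable of a counter for its true literals. By (5.1), on the event $N_\Gamma=0$ each literal of $\Gamma$ is false almost surely. We say that $\Gamma$ *holds on* an event $\mathcal B$ if $\Pr(\mathcal B,\,N_\Gamma=0)=0$. If $\Gamma$ has at most four literals and $\mathcal B$ depends on one variable, it suffices that $\Gamma$ be true almost surely on $\mathcal B$.

**Lemma 5.1.** *Let the variables of a set $\Phi$ of clauses be $0$–$1$ variables of a program, and let an ER refutation of $\Phi$ be given. Extend the program by the extension variables and by counters for all clauses. Let $\mathcal B$ be an event depending on one variable. If all clauses of $\Phi$ hold on $\mathcal B$ under a local distribution, then $\Pr(\mathcal B)=0$.*

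*Proof.* We show that every clause of the refutation holds on $\mathcal B$. Extension clauses are true almost surely. Suppose $\Gamma$ is obtained from $\Gamma'$ and $\Gamma''$ by resolving on $v$, and let $\psi$ indicate the event "$\mathcal B$ and $N_\Gamma=0$". By (5.1), $\mathbb E(\psi\ell)=0$ for every literal $\ell$ of $\Gamma$. The induction hypothesis and (5.1) now give

$$2\,\mathbb E\psi\le\mathbb E(\psi N_{\Gamma'})+\mathbb E(\psi N_{\Gamma''})=\mathbb E(\psi v)+\mathbb E(\psi(1-v))=\mathbb E\psi .$$

Thus $\mathbb E\psi=0$. For the empty clause, this says $\Pr(\mathcal B)=0$. □

### 5.2. Feasible soundness

For the converse direction we use Cook's theory PV. It has symbols for all polynomial-time functions and permits induction on polynomial-time predicates. It proves the usual laws of rational arithmetic and of finite sums.

**Theorem 5.2** (Cook [8]; see also [15, Chapter 9]). *Suppose a polynomial-time verifier accepts certificates for sets of clauses, and PV proves that a set with an accepted certificate has no satisfying assignment. Then accepted certificates can be converted into ER refutations in polynomial time.*

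The theorem is usually stated for complete proof systems. Any such verifier becomes complete if it also accepts ER refutations.

**Lemma 5.3.** *Consider the verifier that receives rational $A$ and $y$ and a list of bisections, computes the vertices and the edge graph, and checks (3.1). It runs in polynomial time, and PV proves that acceptance implies $z^TAz\ge0$ for all nonnegative integer vectors $z$.*

*Proof.* Put $\xi=(z,(e^Tz)e)$ and compute numbers $\lambda_u$ by (2.1). The product of the numerators and denominators of all $\gamma$ is a common denominator for these numbers and for the vertices. All of them have polynomial length.

Induction along the list proves the polynomial-time predicate

$$\lambda\ge0,\qquad\sum_u\lambda_uu=\xi,\qquad\lambda_u\lambda_v=0\ \text{ unless }u\sim v .$$

For the last assertion, a bisection gives $\lambda'_u\lambda'_v=0$. If $\lambda'_w\lambda'_s>0$ for a further vertex $s$, then $\lambda_u,\lambda_v,\lambda_s>0$, so $s$ was a common neighbor of $u$ and $v$. The proof of Lemma 3.1(a) now only multiplies inequalities by nonnegative numbers and rearranges finite sums. All these steps are available in PV. □

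### 5.3. General matrices

Let $A$ be a symmetric integer matrix, and number the pairs $(i,l)$ by $j=1,\dots,n^2$. The formula $\operatorname{Neg}(A,D)$ has variables $z_{i,a}$ for $0\le a\le D$, and $c_{j,v}$ for $0\le j\le n^2$ and $|v|\le D^2\|A\|_1$. Its clauses are

$$\bigvee_az_{i,a},\qquad c_{0,0},\qquad \neg c_{j-1,v}\vee\neg z_{i,a}\vee\neg z_{l,b}\vee c_{j,\,v+A_{il}ab},\qquad\neg c_{n^2,v}\ \ (v\ge0),$$

whenever the indices are in range. It is satisfiable exactly when $z^TAz<0$ for some $z\in\{0,\dots,D\}^n$.

**Theorem 5.4.** *Let $A\ne0$ be a symmetric integer matrix and $D\ge1$. The following conversions take time polynomial in $n$, $D$, $\|A\|_1$, and the size of the given object.*

(a) *An ER refutation of $\operatorname{Neg}(A,D)$ yields a lifted partition with $A+(4\|A\|_1/D)E\in\mathcal J_{\mathcal P}$.*

(b) *A lifted partition with $A\in\mathcal J_{\mathcal P}$ yields an ER refutation of $\operatorname{Neg}(A,D)$.*

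*Proof.* (a) Take a counter $(C_j)$ for $\sum A_{il}z_iz_l$. Let $z_{i,a}$ and $c_{j,v}$ be the indicators of $z_i=a$ and $C_j=v$, and extend the program as in Lemma 5.1.

On $\mathcal B=\{C_{n^2}<0\}$, each clause of the last three types is true almost surely. Checking this involves at most four indicators and the four variables defining them. For $\Gamma=\bigvee_az_{i,a}$ we have

$$\Pr(N_\Gamma=0)=\sum_a\Pr(N_\Gamma=0,\ z_{i,a}=1)=0 .$$

Hence $\Pr(\mathcal B)=0$, and $\sum A_{il}\mathbb E(z_iz_l)=\mathbb E\,C_{n^2}\ge0$. Apply Corollary 4.3.

(b) Compute $y$ by linear programming. From a satisfying assignment, choose for each $i$ the least $a$ with $z_{i,a}$ true, obtaining a vector $z$. Induction on $j$ shows in PV that $c_{j,v}$ is true when $v$ is the $j$th partial sum of $z^TAz$. Therefore $z^TAz<0$, contrary to Lemma 5.3. Theorem 5.2 applies. □

### 5.4. The stability number

Let $G$ have nodes $1,\dots,n$. The formula $\operatorname{Stab}(G,k)$ has variables $s_1,\dots,s_n$ and $c_{j,a}$ for $0\le a\le j\le n$. Its clauses are $\neg s_i\vee\neg s_j$ for every edge $ij$, together with

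$$c_{0,0},\qquad\neg c_{j-1,a}\vee\neg s_j\vee c_{j,a+1},\qquad\neg c_{j-1,a}\vee s_j\vee c_{j,a},\qquad\neg c_{n,a}\ \ (a\le k).$$

It is unsatisfiable exactly when $\alpha(G)\le k$. Put

$$\mu^*_{\mathcal P}(G)=\max\{\mu:Q_G-\mu E\in\mathcal J_{\mathcal P}\}.$$

We say that $\mathcal P$ *proves* $\alpha(G)\le k$ if $\mu^*_{\mathcal P}(G)>1/(k+1)$.

**Theorem 5.5.** *Let $1\le k\le n$. ER refutations of $\operatorname{Stab}(G,k)$ and lifted partitions that prove $\alpha(G)\le k$ can be converted into each other in time polynomial in $n$ and their size. More precisely, for every integer $N\ge1$, a refutation of size $L$ yields, in time polynomial in $n,L,N$, a lifted partition with*

$$\mu^*_{\mathcal P}(G)\ge\frac1k-\frac1N .$$

*Proof.* Let a refutation be given. Put $D=4n^2N$ and $T=nD+1$. We use a program that decomposes $z$ greedily into stable sets. Set $z_i^0=z_i$. In round $r=1,\dots,T$, for $i=1,\dots,n$, let $b_i^r$ count the neighbors $j<i$ of $i$ with $s_j^r=1$, and put

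$$s_i^r=\begin{cases}1&\text{if }z_i^{r-1}>0\text{ and }b_i^r=0,\\0&\text{otherwise,}\end{cases}\qquad z_i^r=\max(z_i^{r-1}-s_i^r,0).$$

Let $\sigma^r$ be the last variable of a counter for $\sum_is_i^r$. In each round, let $c_{j,a}$ indicate that the $j$th partial sum of this counter equals $a$, and attach a separate copy of the refutation as in Lemma 5.1. Fix a local distribution.

By (5.1), $0=\mathbb E(s_i^rb_i^r)$ is the sum of $\mathbb E(s_i^rs_j^r)$ over the neighbors $j<i$. Hence the edge clauses are true almost surely. The other clauses of $\operatorname{Stab}(G,k)$ are true almost surely on $\{\sigma^r>k\}$. Lemma 5.1 gives

$$\sigma^r\le k\quad\text{almost surely.}\tag{5.2}$$

Next, $z_i^r=z_i^{r-1}-s_i^r$ almost surely. By induction, $z_i^{r'}\le z_i^r$ almost surely for $r\le r'$. Suppose $\psi$ is a $0$–$1$ function of one variable such that $\psi=1$ almost surely implies $z_i^{r-1}>0$. Then $\psi=1$ also implies $s_i^r+b_i^r\ge1$, so (5.1) yields

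$$\mathbb E\psi\le\sum_j(Q_G)_{ij}\,\mathbb E(\psi s_j^r).\tag{5.3}$$

First let $\psi$ indicate $z_i^T>0$, and sum (5.3) over $r$. This gives

$$T\,\mathbb E\psi\le\sum_j\mathbb E\big(\psi(z_j-z_j^T)\big)\le nD\,\mathbb E\psi .$$

Thus $z_i^T=0$ almost surely. Telescoping in both factors, we obtain

$$\mathbb E(z_iz_j)=\sum_{r,r'}\mathbb E(s_i^{r'}s_j^r).\tag{5.4}$$

Now take $\psi=s_i^{r'}$ with $r'\ge r$, and sum (5.3) over $i$. With (5.1) and (5.2), we get

$$\sum_{i,j}(Q_G)_{ij}\mathbb E(s_i^{r'}s_j^r)\ \ge\ \mathbb E\,\sigma^{r'}\ \ge\ \frac1k\mathbb E(\sigma^{r'}\sigma^r)\ =\ \frac1k\sum_{i,j}\mathbb E(s_i^{r'}s_j^r).$$

The outer expressions are symmetric in $r$ and $r'$. Summing over all pairs and using (5.4), we find that $A=Q_G-E/k$ satisfies the hypothesis of Corollary 4.3. Since $\|A\|_1\le n^2$, we may take $\varepsilon=1/N$. This proves the stated bound. With $N=k(k+1)+1$, the partition proves $\alpha(G)\le k$.

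Conversely, let $\mathcal P$ prove $\alpha(G)\le k$. Linear programming gives rational $\mu>1/(k+1)$ and $y$ satisfying (3.1) for $Q_G-\mu E$. In PV, induction on $j$ shows that a satisfying assignment of $\operatorname{Stab}(G,k)$ defines a stable set $S$ with $|S|\ge k+1$. Lemma 5.3 applied to $\chi_S$ gives $|S|-\mu|S|^2\ge0$, which is impossible. Theorem 5.2 now produces the refutation. □

## 6. Comparisons

### 6.1. Other bounds

**Corollary 6.1.** *Consider any system of polynomial-time checkable certificates for $\alpha(G)\le k$ whose soundness is provable in PV. Its certificates can be converted in polynomial time into lifted partitions proving the same bound.*

*Proof.* Combine Theorems 5.2 and 5.5. □

This covers rational certificates for $Q_G-\mu E\in\mathcal K^r$ with $\mu>1/(k+1)$, written as weighted sums of squares in the full monomial basis. Their soundness proof evaluates an identity at $\chi_S$. It also covers rational bisection trees with a rational semidefinite-plus-nonnegative decomposition at each leaf, as in [23, 2]. There the soundness proof follows $\chi_S$ to a leaf and evaluates the decomposition. For Parrilo's cones, no polynomial conversion in the other direction exists.

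**Theorem 6.2.** *There are a constant $c>0$ and, for infinitely many $m$, graphs $G_m$ with $4m$ nodes and $\alpha(G_m)=m-1$ such that:*

(a) *a lifted partition proving $\alpha(G_m)\le m-1$ can be computed in time polynomial in $m$;*

(b) *without lifting, a radial partition needs at least $2^{m-1}-m$ steps to give any finite bound;*

(c) *if $r\le cm$ and $Q_{G_m}-\mu E\in\mathcal K^r$, then $\mu\le1/m$.*

*Proof.* Take Tseitin's system [24] on an explicit cubic expander with $m$ nodes, where $m$ is large. It has a binary variable for each edge. At each node, the three incident variables must sum to $0$ modulo $2$, except at one node, where they must sum to $1$.

Let $G_m$ have a node for each equation and each of its four satisfying assignments, and join conflicting assignments. Adding all equations gives $0=1$, while the zero assignment satisfies $m-1$ of them. Hence $\alpha(G_m)=m-1$, and (b) follows from Theorem 2.4.

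A stable set of size $m$ would select one assignment for each equation, and these would combine to a solution. This counting argument and the summation of the equations can be carried out in PV. Corollary 6.1 gives (a), with the system itself as the certificate.

By [12, 20], there is $c'>0$ and a linear functional $\Lambda$ on polynomials of degree at most $c'm$ in the edge variables with the following properties. It has $\Lambda(1)=1$, it is nonnegative on squares, and it vanishes on multiples of the Boolean constraints and of the polynomials expressing the equations.

For each node $v$ of $G_m$, substitute for $x_v$ the cubic indicator of its assignment. Modulo the constraints, $x_v^2=x_v$, $\sum_vx_v=m$, and $x_vx_{v'}=0$ on edges. If $6(r+2)\le c'm$, applying $\Lambda$ to the sum of squares that defines $\mathcal K^r$ gives $m^r(m-\mu m^2)\ge0$. This proves (c). □

### 6.2. The published numerical results

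By Theorem 2.4(c), the algorithm of [6], started from the standard simplex, obtains its first finite upper bound in iteration $\operatorname{st}(G)+1$. Here the first linear program counts as iteration 1. For a clique instance, $G$ is the complement of the named graph.

| Instance | Cliques of size 2, 3, 4 | $\operatorname{st}(G)+1$ | Iterations to optimality in [6] |
|---|---|---|---|
| Pentagon | 5, 0, 0 | 6 | 6 |
| Icosahedron | 30, 20, 0 | 51 | 158 |
| Johnson 8-2-4 | 210, 420, 105 | 736 | 946 |
| Hamming 6-4 | 704, 960, 240 | 1,905 | 2,385 |

The reported count is optimal for the pentagon. On both DIMACS instances it is within 30% of the best that any subdivision rule could achieve.

## 7. Conclusions

On the Motzkin–Straus formulation, adaptive bisection of the standard simplex costs exactly as many vertices as there are nonempty stable sets. With auxiliary coordinates and one multiplier vector per vertex, the same operation gives stability bounds as concisely as extended resolution, up to a polynomial. A superpolynomial size lower bound for these lifted certificates is therefore equivalent to one for ER refutations of the formulas $\operatorname{Stab}(G,k)$.

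Our polynomial bounds have large degree, and the conversions start from a given proof. The following questions remain open.

- Which rule for choosing bisections, guided by the admissible matrices of Lemma 3.1(c), makes the lifted cones effective in practice?
- Can the dependence on $N$ in Theorem 5.5 be made polylogarithmic, as the dependence on the accuracy is in Theorem 3.3?
- Are vertex-dependent multipliers necessary, or does some copositive formulation give the cones $\mathcal I_{\mathcal P}$ the same strength?
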